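\documentclass[10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}
\title[Rarity of unique solutions for semi-discrete transport]
{Rarity of unique solutions for semi-discrete transport with polyhedral norm
cost functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the $1$-norm and the $\infty$-norm, semi-discrete transport has a unique
solution for some target masses and not for others. This paper shows that, with
$n$ targets and any polyhedral norm, the masses giving uniqueness fill a
vanishing proportion of the simplex, wherever the targets are placed. The
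proportion is exponentially small in the plane, and exponentially small up to a
power of $\log n$ in every dimension. No other norms have this property.
\end{abstract}

\maketitle

\section{Introduction}
In semi-discrete transport, a density is divided among $n$ target points, each of
which must receive a prescribed mass. The solution is described by $n$ real
shifts, which assign a cell to each target. Walsh~\cite{Walsh} showed that the
cells form a partition, and the solution is unique, when the cost is a $p$-norm
with $1<p<\infty$. For $p=1$ and $p=\infty$ he found that the outcome depends on
the masses. In his $1$-norm example, which has two targets, a partition occurs
exactly when the first mass lies in
$(\frac1{16},\frac7{16})\cup(\frac9{16},\frac{15}{16})$. Three quarters of all
masses therefore give a partition.

This paper asks what becomes of that proportion when there are many targets.
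Almost every choice of \emph{shifts} gives a partition, so one might hope that
well-placed targets would make most choices of \emph{masses} give one too. They
cannot. For every polyhedral norm in the plane, the proportion is at most
$Ce^{-n/C}$, where $C$ depends on neither the density nor the targets. In higher
dimensions it is at most $C\exp(-n/(C\log^{C}n))$, with $C$ independent of the
targets. For the $1$-norm, a proportion of at least $e^{-n}$ can always be
attained. For a norm that is not polyhedral, the proportion $1$ can be attained
for every $n$.

\section{Background}
\subsection{Semi-discrete transport and its shifts}
Throughout, $d\ge2$ and $\mu$ is an absolutely continuous probability measure on
$\R^d$ with compact support. The targets $y_1,\dots,y_n\in\R^d$ are distinct,
$n\ge2$, and the elements of $\N_n=\{1,\dots,n\}$ are called \emph{sites}. Given a
norm, put
\[
c(x,i):=\|x-y_i\|,\qquad g_{ij}(x):=c(x,i)-c(x,j).
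\]
For a probability vector $\nu$ with positive entries, $P^*(\nu)$ is the least cost
of a transport plan from $\mu$ to $\sum_i\nu_i\delta_{y_i}$.

\begin{definition}[Shifts and cells \cite{RU,Walsh}]
Given shifts $a\in\R^n$, the \emph{value} of site $i$ at $x$ is $a_i-c(x,i)$, and
$F_a(x)$ is the largest value at $x$. The \emph{cell} $A_i(a)$ is the set where
site $i$ has value $F_a$. The shifts \emph{give a partition} if distinct cells
have $\mu$-null intersection.
\end{definition}

By Kantorovich duality,
\begin{equation}\label{e:dual}
P^*(\nu)=\max_{a\in\R^n}\Big\{a\cdot\nu-\int F_a\,d\mu\Big\}.
\end{equation}
For any maximizer $a$, a plan is optimal if and only if it sends only points of
$A_i(a)$ to $y_i$. Since $\mu$ is nonatomic, some optimal plan is a map. These
facts hold for any continuous cost.

\begin{definition}[Proportion of unique solutions]
$U$ is the probability that the optimal plan is unique when $\nu$ is uniformly
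distributed on the simplex.
\end{definition}

\subsection{Polyhedral norms and regular shifts}
A norm is \emph{polyhedral} if its unit ball is a polytope. If the ball has $m$
facets, then $m\ge4$ and the norm is the maximum of $m$ distinct linear
functionals $f$.

\begin{definition}[Colors and regular shifts]
For $x$ outside finitely many hyperplanes, the \emph{color} of site $i$ at $x$ is
the unique such $f$ with $c(x,i)=f(x-y_i)$. A vector $a$ is \emph{regular} if
$a_i-a_j\ne f(y_j-y_i)$ for all $i\neq j$ and all $f$.
\end{definition}

Where $i$ and $j$ both have color $f$, the function $g_{ij}$ equals the constant
$f(y_j-y_i)$. Where their colors differ, it is locally a nonconstant affine
function. Hence, for regular $a$, the $n$ values are distinct at almost every $x$.

\begin{theorem}\label{t:ae}
Let the norm be polyhedral. For almost every $\nu$, the maximizer $a$ in
\eqref{e:dual} is unique up to an additive constant, and the following are
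equivalent: $a$ is regular; $a$ gives a partition; the optimal plan is unique.
\end{theorem}
\begin{proof}
Maximizers are subgradients of the convex function $P^*$, which is differentiable
almost everywhere. This gives the first claim, with $a_i-a_j$ equal to the
derivative of $P^*$ in the direction $e_i-e_j$. Each of the three conditions
implies the next.

Now fix $i,j,f$ and a line with direction $e_i-e_j$. The points at which the
derivative along the line is $f(y_j-y_i)$ form an interval, and $P^*$ is affine on
it. At an interior point, an average of optimal plans for points on either side is
optimal and is not a map. An optimal map also exists, so uniqueness fails. Only the
two endpoints remain, and Fubini's theorem completes the proof.
\end{proof}

\begin{center}
\fbox{\parbox{4.9in}{For a polyhedral norm, $U$ is also the proportion of masses
whose optimal shifts give a partition, and the proportion whose optimal shifts are
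regular.}}
\end{center}

\subsection{Earlier work on uniqueness}
Cuesta-Albertos and Tuero-D\'iaz~\cite{CT} proved uniqueness for every $\nu$ when
all level sets of the $g_{ij}$ are $\mu$-null. For norm costs, results of this kind
appear in \cite{GKPR,Walsh,HS,DO}. Failures for the $1$-norm and $\infty$-norm are
exhibited in \cite{Walsh,DO}, with two targets. In contrast, polyhedral bisectors
of points in general position have empty interior~\cite{CJS}. On the line,
Caracciolo, Erba and Sportiello~\cite{CES} count the optimal matchings between
random points and find that there are typically very many. Their analysis uses the
order of the line. No estimate of $U$ for many targets appears to be known when
$d\ge2$.

Three earlier ideas are used below. Xu~\cite{Xu} showed that, when the level sets
of the $g_{ij}$ are null, shifts fitted to $n-1$ samples from $\mu$ have uniformly
distributed cell masses. Theorem~\ref{t:sample} adapts his counting argument to
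costs with ties. Theorem~\ref{t:lists}(a) uses the sampling method of Clarkson and
Shor~\cite{CS}. The indexing of spanning trees by degree vectors in
Section~\ref{s:trace} follows Postnikov~\cite{Postnikov}. What is needed from each
is proved here.

\section{Mathematical support}
Section~\ref{s:ex} shows how large $U$ can be made by choosing the targets.
Section~\ref{s:main} then bounds $U$ for all choices at once.

\subsection{Partitioning with well-placed targets}\label{s:ex}
\subsubsection{The Manhattan norm}\label{s:l1}
Choose $t_1<\dots<t_n$ with $\mu\{x_1\le t_i\}=\frac{i-1}{n-1}$, and let
$y_i=(t_i,0,\dots,0)$. Suppose that
\[
\tfrac{i-1}{n-1}<\nu_1+\dots+\nu_i<\tfrac{i}{n-1}\qquad(1\le i<n).
\]
Then $\nu_1+\dots+\nu_i=\mu\{x_1\le b_i\}$ for some $b_i\in(t_i,t_{i+1})$. Set
$a_i-a_{i+1}=2b_i-t_i-t_{i+1}$. For the $1$-norm, site $i$ has a larger value than
site $i+1$ where $x_1<b_i$, and a smaller value where $x_1>b_i$. The cells are
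therefore slabs, which form a partition with masses $\nu$. Thus, for every $\mu$,
\[
U\ge\frac{(n-1)!}{(n-1)^{n-1}}\ge e^{-n}.
\]

\subsubsection{Norms that are not polyhedral}\label{s:nonpoly}
A norm is the supremum of its gradients at points of differentiability. If it is
not polyhedral, there are thus such points $v_1,\dots,v_n$ with distinct gradients
$f_1,\dots,f_n$. Put $y_i=-rv_i$. As $r\to\infty$, the gradient of $c(\cdot,i)$
tends to $f_i$ uniformly on bounded sets, wherever it exists. For large $r$, then,
$\nabla g_{ij}\neq0$ holds $\mu$-a.e. The gradient of a Lipschitz function vanishes
almost everywhere on each level set, so the level sets of $g_{ij}$ are $\mu$-null.
Hence $U=1$.

\subsection{Partitioning with polyhedral norms}\label{s:main}
From now on the norm is polyhedral, with $m$ facets. The bound on $U$ is a
switching argument in five steps.
\begin{enumerate}
\item Few different rankings of the best sites occur. [Theorem~\ref{t:lists}]
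\item If $U$ is large, many finite assignment problems have regular shifts.
[Theorem~\ref{t:sample}]
\item Deleting the points of a few sites loses little information.
[Theorem~\ref{t:delete}]
\item Inserted points can be located cheaply if they are attached to the only ties.
[Theorem~\ref{t:trace}]
\item Deletions and insertions can create ties at $t$ chosen places.
[Theorem~\ref{t:create}]
\end{enumerate}
The places can be chosen in roughly $(n/t)^t$ ways, and the ties reveal the choice.
The original problems must therefore be rare, as Theorem~\ref{t:bound} concludes.

\subsubsection{Counting lists}
\begin{definition}[Lists]
Let $a$ be regular. At almost every $x$, rank the sites by decreasing value. The
\emph{list} of $x$ is this ranking, with the colors recorded, cut off after the
first site whose color has already occurred. Let $L$ be the least positive integer
such that, for every regular $a$, at most $Ln$ lists occur on some set of
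$\mu$-measure at least $\frac12$.
\end{definition}

A list has at most $m+1$ entries, and ends with a repeated color if $n>m$. A given
set of sites underlies at most $(m+1)!\,m^{m+1}$ lists.

\begin{theorem}\label{t:lists}
\textup{(a)} If $d=2$, then $L$ is bounded in terms of $m$.
\textup{(b)} In any dimension, $L\le C\log^dn$, where $C$ depends only on $\mu$ and
the norm.
\end{theorem}
\begin{proof}
(a) For a set $S$ of sites, let $\Gamma_2(S)$ join $i,j\in S$ if, at some $x$, both
have larger values than all other sites of $S$. Draw this edge as
$[y_i,x]\cup[x,y_j]$. From $x$ to $y_i$ the value of $i$ increases at unit rate, and
no value increases faster; likewise for $j$. So at each point of the curve, the
best sites of $S$ belong to $\{i,j\}$. Edges with no common endpoint are thus
disjoint, and stay so after a small perturbation to general position. By the
Hanani--Tutte theorem~\cite{Tutte}, a graph with such a drawing is planar. Hence
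$\Gamma_2(S)$ has at most $3|S|$ edges.

Let $\Gamma$ join two sites if they occur in a common list, and let $S'$ be a
uniformly random subset of $S$. An edge of $\Gamma$ inside $S$ is an edge of
$\Gamma_2(S')$ with probability at least $2^{-m-1}$. So every $S$ spans at most
$3\cdot2^m|S|$ edges of $\Gamma$. The sites can then be ordered so that each has at
most $6\cdot2^m$ later neighbors, and $\Gamma$ has $O_m(n)$ cliques. The sites of
any list form a clique.

(b) Cover $\R^d$ by finitely many simplicial cones on which the norm is linear.
For one of them, take affine coordinates in which its translates are positive
orthants and $\mu$ is supported in $[0,1]^d$. Fix a site $j$, and let $S_j(x)$ be
the set of sites with a larger value than $j$ at $x$. If $y_j\le x'\le x$
coordinatewise, then $c(x,j)=c(x',j)+\|x-x'\|$, so
\begin{equation}\label{e:mono}
S_j(x')\subseteq S_j(x).
\end{equation}
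Let $o=\max(y_j,0)$ coordinatewise, and let
$V_j=\{x\in[0,1]^d: x\ge o,\ |S_j(x)|\le m\}$. This set is star-shaped about $o$,
and $\sum_j\operatorname{vol}V_j\le m+1$. Call $x\in V_j$ \emph{stable} if all
coordinates of $x-o$ are at least $\delta/n$ and
\[
S_j\big(o+e^{-\delta}(x-o)\big)=S_j\big(o+e^{\delta}(x-o)\big).
\]
On a ray from $o$, this equation can fail in $V_j$ only within a factor
$e^{\delta}$ of one of the $m+1$ radii at which $|S_j|$ first exceeds $0,\dots,m$.
In polar coordinates, the unstable part of $V_j$ therefore has volume at most
$2d(m+1)\delta\operatorname{vol}V_j+d\delta/n$. Summed over sites and cones, this is
$O(\delta)$. By absolute continuity, some $\delta\in(0,1)$ depending only on $\mu$
and the norm gives the union of the unstable parts $\mu$-measure at most $\frac12$.

Classify the stable points of $V_j$ by the $d$ integers
$\lfloor\delta^{-1}\log(x_r-o_r)\rfloor$. There are at most
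$(2+\delta^{-1}\log(n/\delta))^d$ classes, and by \eqref{e:mono} the set $S_j$ is
constant on each. For $\mu$-almost every $x$ whose list ends with $j$, the sites of
the list are $S_j(x)\cup\{j\}$, and $x\in V_j$ for some cone. This proves (b).
\end{proof}

\subsubsection{From masses to samples}
Let $X$ be a finite set with a labeling $T:X\to\N_n$. The \emph{contact graph} of
$a$ is the bipartite graph joining $x\in X$ to $i$ when $x\in A_i(a)$. The vector
$a$ \emph{supports} $T$ if each $x$ is in contact with $T(x)$. By linear programming
duality, $T$ has a supporting vector exactly when it has least cost among labelings
with the same counts $k_i=|T^{-1}(i)|$. All these optimal labelings have the same
supporting vectors.

\begin{definition}[Configurations]
A \emph{configuration} $\omega$ is a labeled finite set that uses each of the labels
$1,\dots,n-1$ and has a supporting vector. Let $a(\omega)$ be its coordinatewise
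least supporting vector with $a_n=0$. Call $\omega$ \emph{regular} if $a(\omega)$ is.
\end{definition}

The least vector exists because the constraints $a_i-a_j\ge g_{ij}(x)$, for
$T(x)=i$, are preserved under minima and bound $a$ below. By minimality, each $i<n$
has a \emph{tied point} $z_i$, labeled $i$ and in contact with another site, its
\emph{predecessor}, such that following predecessors leads to $n$. Indeed, the
shifts of the sites that cannot reach $n$ in this way could all be lowered. The
constraints at the tied points alone already force $a\ge a(\omega)$.

For almost every $X$, the contact graphs of all regular vectors are forests. A cycle
would give an equation $\sum_r g_{i_ri_{r+1}}(x_r)=0$ with distinct $x_r$, in which
$i_1$ and $i_2$ have different colors at $x_1$. Given the other points, this confines
$x_1$ to finitely many hyperplanes. Such $X$ are discarded from now on. The contact
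graph of $a(\omega)$ for a regular $\omega$ is then a tree, and the $z_i$ are its
only points with two contacts. Also, $\omega$ is the only configuration on $X$ with
its counts.

Let $q$ be the probability that $n-1$ independent samples from $\mu$ carry a regular
configuration. Passing to the tied points is a bijection
\begin{equation}\label{e:bij}
\{\text{regular configurations on }X\}\longleftrightarrow
\{(n-1)\text{-subsets of $X$ that carry a regular configuration}\}
\end{equation}
which preserves $a(\omega)$. Its inverse labels each remaining point by its cell.

\begin{theorem}\label{t:sample}
$U\le q$.
\end{theorem}
\begin{proof}
Let $\nu$ have a unique maximizer $a$ with $a_n=0$ in \eqref{e:dual}, and let $a$ be
regular. By Theorem~\ref{t:ae}, such $\nu$ have probability $U$. Take independent
samples $x_1,x_2,\dots$ from $\mu$. For large $M$, let $\omega_M$ be a configuration
on the first $M$ samples with counts $k_i=\lceil M\nu_i\rceil$ for $i<n$. The vector
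$a(\omega_M)$ maximizes $b\mapsto b\cdot k/M-M^{-1}\sum_{r\le M}F_b(x_r)$. It stays
bounded, because all cells are nonempty. Almost surely these equi-Lipschitz
functions converge locally uniformly to the one in \eqref{e:dual}. So
$a(\omega_M)\to a$, and $\omega_M$ is eventually regular.

Each $k$ comes from a set of $\nu$ of probability at most $(n-1)!\,M^{1-n}$. By
Fatou's lemma and \eqref{e:bij},
$U\le\liminf_M(n-1)!\,M^{1-n}\,q\binom M{n-1}=q$.
\end{proof}

\subsubsection{Deleting points}
Fix an integer $\Lambda\ge2$ and put $\lambda=n/\Lambda$. Finite sets carry the
measure $dX=\sum_{N\ge0}\frac{\lambda^N}{N!}\mu^{\otimes N}$, which satisfies
\begin{equation}\label{e:split}
\int\sum_{X=X'\sqcup X''}\phi(X',X'')\,dX=\iint\phi(X',X'')\,dX'\,dX''
\qquad(\phi\ge0).
\end{equation}
Labeled sets carry $dX$ times counting measure on labelings. By \eqref{e:split}, this
is the product of one copy of $dX$ for each label. Put
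\[
W:=\int\binom{|X|}{n-1}\,dX=\frac{e^\lambda\lambda^{n-1}}{(n-1)!}.
\]
For $K\subseteq\N_{n-1}$, let $\omega^K$ be $\omega$ without the points whose labels
lie in $K$.

\begin{theorem}\label{t:delete}
Fix $K$. For almost every labeled set $\sigma$ with no labels in $K$, the ways of
adding points with labels in $K$ to obtain a regular configuration $\omega$ with
\begin{equation}\label{e:light}
\mu\big(A_i(a(\omega))\big)\le1/\lambda\qquad(i\in K)
\end{equation}
have measure at most $e^{|K|}$.
\end{theorem}
\begin{proof}
Let $Z$ be the set of such additions $z=(z_i)_{i\in K}$ with one point per label.
Any addition consists of tied points $z\in Z$, which determine $a=a(\omega)$, and
further points in the cells $A_i(a)$. The latter contribute a factor of at most
$\prod_{i\in K}e^{\lambda\mu(A_i(a))}\le e^{|K|}$. It suffices to show that
$\mu^{\otimes K}(Z)\le\lambda^{-|K|}$.

Take independent samples $S_i$ of size $M$ for $i\in K$. To
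$z\in Z\cap\prod S_i$, with least vector $a$, attach the numbers
$N_i=|S_i\cap A_i(a)|$. Almost surely they determine $z$. To see this, let $z'\neq z$
have least vector $a'$. If $a'=a$, a point $z_i'\ne z_i$ closes a cycle in the contact
graph, which has been excluded. So, by symmetry, assume $\max_i(a_i-a'_i)>0$. This
maximum is attained at some $i$ whose predecessor for $z$ does not attain it. Then
$A_i(a')\subseteq A_i(a)$, and the tied point of $i$ for $z$ lies outside $A_i(a')$.
That point cannot belong to $\sigma$, since $a'$ supports $\sigma$. Thus $i\in K$ and
$N_i'<N_i$.

Fix $\delta>0$. By \eqref{e:light} and the law of large numbers, the expected number
of $z\in Z\cap\prod S_i$ with all $N_i\le(1+\delta)M/\lambda$ is
$(\mu^{\otimes K}(Z)-o(1))M^{|K|}$. By injectivity it is at most
$((1+\delta)M/\lambda)^{|K|}$. Let $M\to\infty$, then $\delta\to0$.
\end{proof}

\subsubsection{Locating inserted points}\label{s:trace}
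Let $|X|=N$, and let $\Omega_N$ be the set of count vectors with sum $N$ and $k_i\ge1$
for $i<n$. Thus $|\Omega_N|=\binom N{n-1}$. Call a cost matrix $\tilde c$ on
$X\times\N_n$ \emph{generic} if its alternating sum around every cycle is nonzero. All
contact graphs for $\tilde c$ are then forests. Consequently, a flow carried by a
contact graph is the only optimal flow with its marginals.

For generic $\tilde c$ and $k\in\Omega_N$, let $T_k$ be the optimal labeling. Let
$\tau_k$ be the contact graph of its \emph{greatest} supporting vector with first
entry $0$. By maximality, every site reaches site $1$ by repeatedly passing to the
label of a point in contact with it. So $\tau_k$ is a spanning tree, and when it is
rooted at site $1$, each point has its label as parent. In particular, site $i$ has
degree at most $k_i+1$.

A \emph{swap} is a pair $x,x'$ with $T_k(x)=i\ne j=T_k(x')$ and
$g_{ij}(x)=g_{ij}(x')$. Here $g_{ij}$ refers to the original cost $c$. Let $J_k$ be the
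set of labels that occur in swaps.

\begin{definition}[Traces]
Fix integers $1\le h\le t$. Let $\sigma$ be a labeled set and $\xi$ a disjoint
unlabeled set, with union $X$, such that $|\xi|\le(m+4)t$ and $|X|\le3n$. The pair
$(\sigma,\xi)$ is a \emph{trace} if, for every generic $\tilde c$ close enough to $c$,
there are $k\in\Omega_{|X|}$ and a set $H$ of at most $h$ sites such that
\begin{enumerate}
\item[(i)] $T_k$ agrees with the labels of $\sigma$;
\item[(ii)] $|J_k|\le|\xi|$;
\item[(iii)] each point of $\xi$ is joined to $J_k\cup H$ by a path in $\tau_k$ that
avoids the points of $\sigma$.
\end{enumerate}
\end{definition}

The condition is semialgebraic, so traces form a measurable set. Write
$\binom n{\le h}=\sum_{r\le h}\binom nr\le(en/h)^h$.

\begin{theorem}\label{t:trace}
Let $s=(3m+13)t$ and $R=\lceil12s\log(3en/s)\rceil$, and assume $s\le R\le n$. Then the
set of traces has $d\sigma\,d\xi$-measure at most
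\[
3W\binom n{\le h}\big(600\Lambda\log(n/t)\big)^s.
\]
\end{theorem}
\begin{proof}
By \eqref{e:split}, it is enough to count the traces on each $X$ with $N=|X|\le3n$ and
integrate. One generic $\tilde c$ serves for all of them, and a trace is determined by
$k$ and $\xi$. Put $\Delta=16\Lambda R$. Call $k$ \emph{exceptional} if some set of at
most $s$ vertices of $\tau_k$ has total degree greater than $\Delta$.

\emph{Vectors that are not exceptional.} Fix $k$ and $H$. Let $V$ consist of
$J_k\cup H\cup\xi$ and, for each point of $\xi$, the next vertex on a shortest path as
in (iii). Then $|V|\le3|\xi|+h\le s$, and each component of $\tau_k[V]$ meets
$J_k\cup H$. Explore $V$ from $J_k\cup H$ in a fixed order, recording whether each
neighbor of each vertex reached lies in $V$, and whether it is newly reached. This
encodes $V$, and hence $\xi$, by a binary string of length at most $\Delta$ with a one
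for each newly reached vertex. So $k$ accounts for at most
$\binom n{\le h}(e\Delta/s)^s$ traces. Moreover
$e\Delta/s\le600\Lambda\log(n/t)$, because $R\le13s\log(n/t)$. The number of vectors $k$
integrates to at most $W$.

\emph{Exceptional vectors.} Put $\beta=(3en/s)^s$. It bounds both $\binom{3n}{\le s}$ and
$\binom{s+R}s$, and $2^{-R}\le e^{-R/4}\le\beta^{-3}$. Each $k$ accounts for at most
$\beta$ traces. It remains to show that the number of exceptional $k$ integrates to at
most $2W/\beta$. There are two cases.

Suppose at most $s$ sites have total degree above $\Delta/2$. Since
$\Delta/2-2s\ge R$, one can remove $R$ units from their counts and obtain a vector in
$\Omega_{N-R}$. The number of such $k$ is therefore at most
\[
\beta^2|\Omega_{N-R}|\le\beta^2e^{-R(n-1)/(3n)}\binom N{n-1}
\le\beta^{-1}\binom N{n-1}.
\]

Suppose instead that a set $Q$ of at most $s$ points has total degree above $\Delta/2$.
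Regard $T_k$ as a flow, and add one unit on each of $R$ edges of $\tau_k$ that meet $Q$.
This can be done in at least $\binom{8\Lambda R}R\ge(8\Lambda)^R$ ways. The new flow is
carried by $\tau_k$, so its marginals determine it. There are at most $\beta^2$
possibilities for its marginal on $X$, and its other marginal lies in $\Omega_{N+R}$.
Given the flow, a point with $r$ added units has at most $1+r\le2^r$ possible original
labels. The number of such $k$ is thus at most
$\beta^22^R(8\Lambda)^{-R}\binom{N+R}{n-1}$. By Vandermonde's identity,
\[
\int\binom{|X|+R}{n-1}dX
=\sum_{r\le n-1}\binom Rr\frac{e^\lambda\lambda^{n-1-r}}{(n-1-r)!}
\le(1+\Lambda)^RW\le(2\Lambda)^RW.
\]
So this case also integrates to at most $\beta^22^{-R}W\le W/\beta$.
\end{proof}

\subsubsection{Creating ties}
Let $n>m$, let $\omega$ be a regular configuration, and let $H$ be a set of at most $h$
sites with $n\in H$. Fix $\rho>0$. A \emph{piece} is a set of $\mu$-measure $\rho$ on which
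the list for $a(\omega)$ is constant and the gaps between values are bounded away from
zero. Pieces are \emph{independent} if they are disjoint and no site outside $H$ is in
the lists of two of them.

\begin{theorem}\label{t:create}
Let $\epsilon=\rho/(2m)$. Assume that $\omega$ has at most $2n$ points, $(m+4)t\le n$, and
$\lambda\epsilon\le1$. Given $t$ independent pieces, there is a set $K$ of at most $mt$
sites from their lists, disjoint from $H$, with the following property. The sets $\xi$
that meet all $t$ pieces and make $(\omega^K,\xi)$ a trace have measure at least
$(\lambda\epsilon)^{(m+4)t}$.
\end{theorem}
\begin{proof}
Add to each $a_i(\omega)$ a small positive constant times the number of predecessor steps
from $i$ to $n$, and call the result $a$. Each point of $\omega$ is now in contact with its
label only. The rankings on the $t$ pieces are unchanged.

Cut the list of each piece after its first member of $H$, if it has one. The last remaining
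site $j$ is the \emph{anchor}. If an earlier site $i$ has the same color as $j$, it is the
\emph{partner}. The other earlier sites are \emph{guards}. An anchor without a partner lies
in $H$. Let $K$ be the set of all partners and guards. By independence, each member of $K$
belongs to one piece and is ranked below the anchor on every other piece.

\emph{Lowering the shifts.} Define $a'$ as follows. Outside $K$, let $a'=a$. Lower the shift
of each partner until its value equals that of its anchor on their piece. This is possible
because they have the same color there.

For the guards, solve an auxiliary transport problem from $\mu$. Each guard receives mass
$\epsilon$. One extra target receives the rest, at cost $\min_u(c(x,u)-a'_u)$, where $u$ ranges
over the sites that are not guards. Take optimal shifts that vanish at the extra target, and
use them as the guards' entries of $a'$. An optimal map gives disjoint sets
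$D_l\subseteq A_l(a')$ of measure $\epsilon$, one for each guard $l$. Almost every point outside
them is in contact with a site that is not a guard.

Every guard satisfies $a'_l<a_l$. Otherwise, take a guard $l$ maximizing $a'_l-a_l\ge0$. On its
piece, $l$ still has a larger value than every site that was ranked below it. This includes the
anchor, so $l$ also beats the partner. The piece is then covered, up to a null set, by the sets
$D_u$ of its own guards. This is impossible, as $m\epsilon<\rho$.

So $a'\le a$, and a point of a piece $E$ can be in contact only with the guards, partner and
anchor of $E$. The guards and anchor have distinct colors on $E$, so ties among them are null.
Let $E'\subseteq E$ consist of the points in contact with exactly the anchor and, if there is
one, the partner. Then $\mu(E')\ge\rho-m\epsilon=m\epsilon$, and $E'$ meets no $D_l$.

\emph{Inserting points.} Let $\xi$ consist of one point from each $D_l$ and four points from
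each $E'$, none of them in $\omega$. Since $m^4\ge24$, these sets $\xi$ have measure at least
$(\lambda\epsilon)^{(m+4)t}$. Call the points of $\xi$ \emph{new} and those of $\omega^K$
\emph{old}. It remains to prove that $(\omega^K,\xi)$ is a trace.

Keep the old labels and give the point of $D_l$ to $l$. Divide the four points of each $E'$
equally between partner and anchor, or give all four to the anchor if there is no partner. This
labeling is supported by $a'$. Let $\tilde c$ be generic, put $\eta=\max|\tilde c-c|$, and let
$T$ be the $\tilde c$-optimal labeling with the same counts. For small $\eta$ it is also
$c$-optimal, hence supported by $a'$. So $T$ keeps the old labels. Guards are in contact only
with points from the sets $D_l$, and by counting they receive all of these. Therefore $T$ also
gives two points of $E'$ to each partner and two to its anchor.

From here on, contacts refer to $\tilde c$. The difference constraints for supporting $T$ are
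feasible, and $a'$ violates each by at most $2\eta$. Their least solution $b\ge a'$ is obtained
along chains of fewer than $n$ constraints, so $b=a'+O(\eta)$.

\emph{Attaching the guards.} Raise the guards' entries of $b$ as far as possible while all new
points remain in contact with their labels. Each guard $l$ is stopped, at the latest, by a point
of $E'$ labeled with its anchor. Under $a$, the guard had the larger value at that point, so
$b_l\le a_l+O(\eta)$. Thus $b\le a+O(\eta)$, and $b=a+O(\eta)$ outside $K$. It follows that
\begin{equation}\label{e:margin}
\text{each old point prefers its label under $b$ by a margin bounded below as $\eta\to0$.}
\end{equation}
In particular, $b$ supports $T$. From a guard, pass to the label of a new point in contact with
it, and repeat. Every guard reaches a partner or an anchor in this way, since the guards that do
not could all be raised further. So every guard has at least two contacts, and every new point is
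joined to a partner or an anchor by a path avoiding old points.

\emph{Completing the tree.} The contact graph of $b$ is a forest. Raise all shifts outside the
component of site $1$ by equal amounts until another contact appears, and repeat. No contact is
lost, and the result is a spanning tree $\tau$. Root it at site $1$, relabel each point by its
parent, and let $k$ be the counts. Each added edge has a point as parent and a site as child. So
the relabeling is still supported by $b$, and old points keep their labels.

Every site $i<n$ has a child. Indeed, sites outside $K$ have old points, and sites in $K$ have
degree at least two. Thus $k\in\Omega_N$, where $N$ is the number of old and new points, and the
relabeling is $T_k$. The constraints along $\tau$ show that the final vector is the greatest
supporting vector with its first entry. Hence $\tau=\tau_k$, and (i) holds.

Since $b$ supports $T_k$, \eqref{e:margin} shows that no old point lies in a swap when $\eta$ is
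small. This gives (ii). Finally, consider a partner $i$ with anchor $j$. Each is in contact with
at least two new points of their set $E'$, and at most one of these is its parent. So $T_k$ gives
each of them a point of $E'$. As $g_{ij}$ is constant on $E'$, these two points form a swap. All
partners and anchors therefore lie in $J_k\cup H$, which gives (iii).
\end{proof}

\subsubsection{The proportion of unique solutions}
\begin{theorem}\label{t:bound}
There is a constant $\gamma$, depending only on $m$, such that
\[
U\le24(m+1)\exp\big(-n/(2L)^{\gamma}\big).
\]
\end{theorem}
\begin{proof}
Let $\kappa=9m+39$, and let $C_0$ be a sufficiently large integer depending only on $m$. Put
$\Lambda_0=\max(C_0,L)$, $\Lambda_{r+1}=\Lambda_r^{\kappa+1}$ and $\Lambda_*=\Lambda_{4(m+1)}$. By
Theorem~\ref{t:sample}, it suffices to show that $q\le24(m+1)e^{-n/\Lambda_*}$. This is trivial
unless $n\ge\Lambda_*$, which is now assumed.

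\emph{Choosing a scale.} For a regular configuration $\omega$, let $p_i$ be the $\mu$-measure of
the points whose list for $a(\omega)$ contains $i$. Then $\sum_ip_i\le m+1$. So, for some
$r<4(m+1)$,
\begin{equation}\label{e:gap}
\sum_{i:\ \Lambda_r<np_i\le\Lambda_{r+1}}p_i\le\tfrac14.
\end{equation}
Fix $r$ such that $n-1$ samples carry a regular configuration satisfying \eqref{e:gap} with
probability at least $q/(4(m+1))$. Set
\[
\Lambda=\Lambda_r,\qquad t=\Big\lfloor\frac n{\Lambda^\kappa}\Big\rfloor,\qquad
h=\Big\lfloor\frac{(m+2)n}{\Lambda^{\kappa+1}}\Big\rfloor,\qquad\rho=\frac1{16Ln}.
\]
For large $C_0$, the numerical hypotheses of Theorems~\ref{t:trace} and~\ref{t:create} hold, and
$1\le h\le t$. Let $\mathcal S$ be the set of regular configurations that satisfy \eqref{e:gap}
and have at most $2n$ points. A Poisson variable of mean $\lambda\le n/2$ is at most $n$ with
probability at least $\frac12$. So, by \eqref{e:bij} and \eqref{e:split}, $\mathcal S$ has measure
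at least $qW/(8(m+1))$.

\emph{Choosing pieces.} Let $\omega\in\mathcal S$. Call $i<n$ \emph{light} if $np_i\le\Lambda$.
Since $\mu(A_i(a(\omega)))\le p_i$, light sites satisfy \eqref{e:light}. Let $H$ consist of $n$ and
the sites with $np_i>\Lambda^{\kappa+1}$, so that $|H|\le h$.

By \eqref{e:gap} and the definition of $L$, there is a set of measure at least $\frac14$ on which
at most $Ln$ lists occur, all made of light sites and members of $H$. On a subset of measure at
least $\frac18$, the gaps between values are bounded away from zero. Cut this subset into disjoint
pieces, wasting less than $\rho$ per list. This gives at least $Ln$ pieces.

A light site is in the lists of at most $16L\Lambda$ of them. So choosing one piece rules out at
most $16(m+1)L\Lambda$ pieces. Since $t\le n/(32(m+1)\Lambda)$, there are at least
$(Ln/2)^t/t!\ge(n/2t)^t$ sets of $t$ independent pieces.

\emph{Counting in two ways.} Consider
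\[
I=\int_{\mathcal S}\ \sum_K\int\mathbf 1\{(\omega^K,\xi)\text{ is a trace}\}\,d\xi\,d\omega,
\]
where $K$ ranges over sets of at most $mt$ light sites. Apply Theorem~\ref{t:create} to each set of
$t$ independent pieces, with $\lambda\epsilon=1/(32mL\Lambda)$. A given $\xi$ meets at most
$(m+4)t$ pieces, so it arises from at most $2^{(m+4)t}$ of these sets. Hence
\[
I\ge\frac{qW}{8(m+1)}\Big(\frac n{2t}\Big)^t(64mL\Lambda)^{-(m+4)t}.
\]
For an upper bound, integrate first over the deleted points, using Theorem~\ref{t:delete}. The set
$K$ is determined by $\omega^K$, as the set of unused labels in $\N_{n-1}$. So Theorem~\ref{t:trace}
gives
\[
I\le3e^{mt}W\binom n{\le h}\big(600\Lambda\log(n/t)\big)^{(3m+13)t}.
\]
Now $L\le\Lambda$ and $\Lambda^\kappa\le n/t\le2\Lambda^\kappa$. For large $C_0$, therefore,
\[
64mL\Lambda\le\Lambda^3,\qquad600\Lambda\log(n/t)\le\Lambda^2,\qquad\binom n{\le h}\le e^t.
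\]
Since $3(m+4)+2(3m+13)=\kappa-1$, the two bounds on $I$ yield
\[
q\le24(m+1)\big(2e^{m+1}/\Lambda\big)^t\le24(m+1)e^{-t}.
\]
Finally, $t\ge n/\Lambda^{\kappa+1}\ge n/\Lambda_*$.
\end{proof}

Theorems~\ref{t:lists} and~\ref{t:bound} together give the main result.

\begin{theorem}[Unique solutions are rare]\label{t:main}
Let the cost be a polyhedral norm with $m$ facets, let $\mu$ be an absolutely continuous probability
measure with compact support, and let $y_1,\dots,y_n$ be any distinct targets.
\begin{enumerate}
\item[(a)] If $d=2$, then $U\le Ce^{-n/C}$, where $C$ depends only on $m$.
\item[(b)] In any dimension, $U\le C\exp\big(-n/(C\log^{\alpha}n)\big)$, where $\alpha$ depends only on
$m$ and $d$, and $C$ depends only on $\mu$ and the norm.
\end{enumerate}
\end{theorem}

\begin{corollary}
Fix $\mu$ and any norm, and let $U_n$ be the supremum of $U$ over all sets of $n$ targets. If the norm
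is polyhedral, then $U_n\to0$. Otherwise $U_n=1$ for every $n$. For the $1$-norm,
$U_n=\exp(-n^{1-o(1)})$ in every dimension. For the $1$-norm and the $\infty$-norm in the plane,
$U_n=e^{-\Theta(n)}$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{t:main} with Sections~\ref{s:l1} and~\ref{s:nonpoly}. In the plane, the $1$-norm
and the $\infty$-norm are linearly isometric.
\end{proof}

\section{Conclusions}
With two targets, a polyhedral norm may give a partition for most masses. With many targets, it gives
a partition, or a unique solution, for only a vanishing proportion of them, and no placement of the
targets prevents this. That property characterizes the polyhedral norms, and the exponential order
obtained in the plane is best possible.

The constants produced by the proof are far from optimal. For $d\ge3$, it remains open whether the
logarithm in Theorem~\ref{t:main}(b) can be removed, and whether the bound can be made independent of
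$\mu$.

\begin{thebibliography}{99}
\bibitem{CES} S.~Caracciolo, V.~Erba and A.~Sportiello, \emph{The number of optimal matchings for
Euclidean assignment on the line}, arXiv:2101.04926 (2021).
\bibitem{CS} K.~L.~Clarkson and P.~W.~Shor, \emph{Applications of random sampling in computational
geometry, II}, Discrete Comput. Geom. 4 (1989), 387--421.
\bibitem{CJS} F.~Criado, M.~Joswig and F.~Santos, \emph{Tropical bisectors and Voronoi diagrams},
Found. Comput. Math. 22 (2022), 1923--1960.
\bibitem{CT} J.~A.~Cuesta-Albertos and A.~Tuero-D\'iaz, \emph{A characterization for the solution of
the Monge--Kantorovich mass transference problem}, Statist. Probab. Lett. 16 (1993), 147--152.
\bibitem{DO} L.~Dieci and D.~Omarov, \emph{Solving semi-discrete optimal transport problems: star
shapedeness and Newton's method}, arXiv:2310.07489 (2023).
\bibitem{GKPR} D.~Gei\ss, R.~Klein, R.~Penninger and G.~Rote, \emph{Optimally solving a transportation
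problem using Voronoi diagrams}, arXiv:1206.3057 (2012).
\bibitem{HS} V.~Hartmann and D.~Schuhmacher, \emph{Semi-discrete optimal transport -- the case $p=1$},
arXiv:1706.07650 (2017).
\bibitem{Postnikov} A.~Postnikov, \emph{Permutohedra, associahedra, and beyond}, Int. Math. Res. Not.
(2009), no.~6, 1026--1106.
\bibitem{RU} L.~R\"uschendorf and L.~Uckelmann, \emph{Numerical and analytical results for the
transportation problem of Monge--Kantorovich}, Metrika 51 (2000), 245--258.
\bibitem{Tutte} W.~T.~Tutte, \emph{Toward a theory of crossing numbers}, J. Combin. Theory 8 (1970),
45--53.
\bibitem{Walsh} J.~D.~Walsh III, \emph{Uniqueness of optimal solutions for semi-discrete transport with
$p$-norm cost functions}, arXiv:1705.09383 (2017).
\bibitem{Xu} Y.~Xu, \emph{Random matching between distinct distributions in two dimensions},
arXiv:2610.40509 (2026).
\end{thebibliography}
\end{document}
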